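# The Cost of Positivity in Splitting Distributions over Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier methods store a distribution over permutations through its low-order marginals, and they scale by splitting nearly independent groups of objects. The standard Split operation is linear and preserves the order of the marginals. We show that an arbitrarily small departure from independence can make it return negative probabilities, and we determine the cost of repairing this. Consider linear rules that are exact on independent inputs and always return the marginals of a nonnegative measure of mass at most one. When $n$ objects are split into two halves, such a rule can deliver marginals of order $s<n/2$ from marginals of order $\Theta(\min\{s^{3/2},s^{3/4}n^{1/4}\})$, and no such rule does better. We prove matching bounds, up to absolute constants, for all block sizes and all orders.

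## 1 Introduction

A tracker that follows $n$ objects must keep a belief over the $n!$ ways of matching identities to tracks. Kondor et al. (2007) and Huang et al. (2007) made this feasible by retaining only low-frequency Fourier coefficients, which is equivalent to retaining the marginals of a few objects at a time.

Huang, Guestrin, Jiang and Guibas (2009), whom we cite as HGJG, added a way to break the problem into pieces. If a distribution factors over blocks of sizes $p$ and $q$, their *Split* algorithm computes the $s^{th}$-order marginals of each factor from the $s^{th}$-order marginals of the joint. Related operations were later developed for rankings (Huang and Guestrin, 2012).

A tracker calls Split on beliefs that factor only approximately. HGJG (Section 5.1) state that the output then still represents a positive function and needs only to be normalized. There are two difficulties:

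- The output need not be positive, even at first order.
- Changing the formula does not solve the problem. For large blocks and large $s$, a linear rule that guarantees positivity without amplifying mass must read many more orders than it returns.

We determine how many more. Elementary arguments place the required order between $s$ and $s+\min(p,q)$, and we know of no better bounds in the literature. The closest constructions we know are the harmonic extension from a slice to the cube (Filmus and Mossel, 2019) and the degree-preserving couplings used to prove hypercontractivity on $S_n$ (Filmus et al., 2020). They do not provide an extension from a subgroup that is also positive. Our analytic tools come from the polynomial method and from approximate inclusion-exclusion, and are credited in Section 4.

Our contributions are as follows.

- We exhibit the failure of Split, and give a positive first-order rule that reads second-order marginals.
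- We prove a lower bound for every exact, positive, linear rule that does not amplify mass. It rests on a combinatorial obstruction: to reassign one object that has left its block, a low-order rule must usually disturb at least $s$ others.
- We construct rules that match the bound for all $p$, $q$ and $s<p$. In particular, order $O(s^{3/2})$ suffices however large the blocks are.

## 2 Marginals and splitting rules

Let $n=p+q$ with $q\ge1$ and $1\le s<p$. Throughout,
$$\kappa=\min(p,q),\qquad \gamma=s^3/p,$$
and $(x)_a=x(x-1)\cdots(x-a+1)$. All implied constants are absolute.

We identify a permutation $\sigma$ with the set of pairs $(i,\sigma(i))$ and put $x_{ij}(\sigma)=\mathbb 1\{\sigma(i)=j\}$. A function has *degree* at most $t$ if it agrees with a polynomial of degree at most $t$ in these variables. A *pattern* $H$ is a partial permutation. The corresponding marginal of a measure $h$ is $h[H]=h(\{\sigma:H\subseteq\sigma\})$. The *marginals of order $t$* are those with $|H|\le t$, including the total mass $h[\emptyset]$.

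**Definition 1.** A *splitter* from order $t$ to order $s$ is a linear map on the order-$t$ marginals of distributions $h$ on $S_n$ with two properties.

1. *Exactness.* If $h=f\cdot g$ is a product distribution on $S_p\times S_q$, the output is the vector of order-$s$ marginals of $f$.
2. *Validity.* For every $h$, the output is the vector of order-$s$ marginals of a nonnegative measure on $S_p$ of mass at most one.

We write $t^*(p,q,s)$ for the least $t$ for which a splitter exists.

The second factor is obtained by exchanging $p$ and $q$. The output may be normalized afterwards, as in HGJG, and the mass bound makes this safe. If $h$ has mass $\epsilon<1$ outside $S_p\times S_q$, then by linearity the normalized output represents a distribution within total variation $\epsilon$ of the law of the first block conditioned on the subgroup.

**Theorem 2.** *For all $q\ge1$ and $1\le s<p$,*
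$$t^*(p,q,s)=\Theta\!\left(s+\sqrt\kappa\,\min\{\gamma^{1/2},\gamma^{1/4}\}\right).$$

Asking for validity only on nearly independent inputs would not change the answer.

**Lemma 3.** *Fix $0<\epsilon<1$. An exact linear rule that is valid on all inputs $(1-\epsilon)\delta_\tau+\epsilon\delta_\sigma$ with $\tau\in S_p\times S_q$ and $\sigma\in S_n$ is a splitter.*

*Proof.* The marginals of nonnegative measures on $S_p$ form a pointed polyhedral cone of dimension at least two, so each facet contains the marginals of a point mass. Choose $\tau$ to extend that permutation. The output on $\delta_\sigma$ must then satisfy the facet inequality. By linearity it also lies in the span of the cone and has mass at most one. Validity on point masses implies validity on their mixtures. ∎

**Kernels.** Given a splitter, choose for each $\sigma$ a nonnegative measure $K_\sigma$ representing the output on $\delta_\sigma$. For $|H|\le s$, the function $\sigma\mapsto K_\sigma[H]$ has degree at most $t$. For $\sigma\in S_p\times S_q$, the measure $K_\sigma$ is the point mass at the first block of $\sigma$. Conversely, any family of nonnegative measures of mass at most one with these two properties defines a splitter.

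Let $A=\sigma\cap[p]^2$, viewed also as a $0/1$ matrix. A row or column that contains no entry of $A$ is *free*. The indicators of free rows and columns are
$$r_i=1-\sum_jA_{ij},\qquad r'_j=1-\sum_iA_{ij}.$$
The *defect* $k=\sum_ir_i$ has degree one, takes the values $0,\dots,\kappa$, and vanishes exactly on $S_p\times S_q$.

**Lemma 4.** $s\le t^*\le\min\{p,\,s+\kappa\}$.

*Proof.* For the upper bound take $K_\sigma=\delta_A$ if $k=0$ and $K_\sigma=0$ otherwise. Its marginals depend only on $\sigma(1),\dots,\sigma(p)$, and they equal $\mathbb 1\{H\subseteq A\}\prod_{i=1}^\kappa(1-k/i)$.

For the lower bound, exactness forces $x_{11}\cdots x_{ss}$ to have degree at most $t^*$ on $S_p$. Its sum against the sign character over $S_{s+1}\subseteq S_p$ is $1$. The same sum vanishes for any monomial of degree less than $s$, since such a monomial ignores two of the first $s+1$ rows. ∎

## 3 First-order splitting

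The problem with Split already appears in the matrix of first-order marginals.

**Proposition 5.** *For $p\ge3$ and every $0<\epsilon<1$, Algorithm 1 of HGJG returns a negative first-order marginal on $h=(1-\epsilon)\delta_{\rm id}+\epsilon\delta_{(p\;\,p+1)}$.*

*Proof.* The algorithm sets $\hat f_{(p)}=\hat h_{(n)}=1$, so normalization has no effect. It obtains $\hat f_{(p-1,1)}$ by compressing the first-order matrix of $h$ to the vectors that are supported on $[p]$ and sum to zero. Let $J$ be the $p\times p$ all-ones matrix. On input $\delta_\sigma$ the output matrix is $J/p+(I-J/p)A(I-J/p)$, whose entries are
$$A_{ij}+\frac{r_i+r'_j}{p}-\frac{k}{p^2}.\tag{3.1}$$
For the stated $h$, entry $(1,2)$ is therefore $-\epsilon/p^2$. ∎

The negative entries can add up. When $k=p/2$, those in an occupied row of (3.1) sum to about $-1/4$.

At first order, one additional order repairs the problem. The matrix with entries
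$$\Big(1-\frac kp\Big)\Big(A_{ij}+\frac{r_i+r'_j}{p}\Big)+\frac{k^2}{p^3}$$
has degree two, is doubly stochastic, and equals $A$ when $k=0$. By Birkhoff's theorem it defines a splitter from order $2$ to order $1$. One might expect order $2s$ to suffice in general, but Theorem 2 rules this out.

## 4 Polynomials in the defect

We collect three tools. The first is a form of the symmetrization of Minsky and Papert (1969). Write $\mathbb E_k$ for the average over permutations of defect $k$.

**Lemma 6.** *For a pattern $H\subseteq[n]^2$, the average $\mathbb E_k\mathbb 1\{H\subseteq\sigma\}$ agrees on $\{0,\dots,\kappa\}$ with a polynomial in $k$ of degree $|H|$. If $H$ has at least $c$ entries in each off-diagonal block, this polynomial is divisible by $(k)_c^2$.*

*Proof.* Suppose $H$ has $a,a'$ entries in the diagonal blocks and $b,b'$ entries in the off-diagonal blocks. All patterns with these counts are equivalent under relabeling rows and columns within blocks, so they have the same average. A permutation of defect $k$ contains exactly $\binom{p-k}{a}\binom kb\binom k{b'}\binom{q-k}{a'}$ of them. ∎

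For example, a splitter that discards all mass outside the subgroup needs $t\ge\kappa$, because its average output mass is $1$ at $k=0$ and $0$ at $k=1,\dots,\kappa$. This is the obstruction familiar from inclusion-exclusion (Linial and Nisan, 1990).

**Bounded polynomials change slowly.** We use the theorem of Coppersmith and Rivlin (1992). It gives an absolute constant $C_0\ge1$ such that a real polynomial of degree at most $d\le M$, bounded by $1$ in absolute value on $\{0,\dots,M\}$, is bounded by $C_0e^{C_0d^2/M}$ on $[0,M]$. The consequences below are of a standard kind; compare Nisan and Szegedy (1994), Buhrman et al. (1999) and Klauck et al. (2007).

**Lemma 7.** *Let $P$ be a real polynomial of degree at most $d$ with $|P|\le1$ on $\{0,\dots,M\}$.*

*(a) If $d^2<M$, then $|P(1)-P(0)|\le2d^2/(M-d^2)$.*

*(b) If $d\le M$, then $|P(z)|\le C_0\exp\big(C_0d^2/M+2d\sqrt{|z|/M}\big)$ for all complex $z$.*

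*(c) For each $\eta>0$ there is an $\epsilon\in(0,1/5]$, depending only on $\eta$, with the following property. If $1\le c\le M$ and $d^2\le\epsilon Mc$, then the Lagrange interpolant $I$ of $P$ at any $c$ distinct points of $[0,5c]$ satisfies $|P-I|\le\eta^c$ on $[0,5c]$.*

*Proof.* (a) In the supremum norm on $[0,M]$, Markov's inequality gives $\|P'\|\le2d^2\|P\|/M$. Also $\|P\|\le1+\|P'\|/2$. Solve for $\|P'\|$.

(b) Put $\zeta=z/M$. Bernstein's growth inequality gives
$$|P(z)|\le\|P\|\max_\pm\big|\sqrt{1-\zeta}\pm\sqrt{-\zeta}\big|^{2d}.$$
Now use $\sqrt{1+|\zeta|}+\sqrt{|\zeta|}\le e^{\sqrt{|\zeta|}}$ and the Coppersmith–Rivlin bound.

(c) Choose $B\ge\max\{10,20eC_0/\eta\}$, and then $\epsilon\le1/5$ with $C_0\epsilon+2\sqrt{\epsilon B}\le1$. By (b), $|P|\le C_0e^c$ on the circle $|z|=Bc$. Hermite's formula for the nodes $x_1,\dots,x_c$ reads
$$P(x)-I(x)=\frac1{2\pi \mathrm i}\oint_{|z|=Bc}\frac{P(z)}{z-x}\prod_{l=1}^c\frac{x-x_l}{z-x_l}\,dz.$$
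For $x\in[0,5c]$ its modulus is at most $2C_0e^c(10/B)^c\le\eta^c$. ∎

**Placing a zero.** The construction will clear denominators using weights that lie between $0$ and $1$. Placing zeros with Chebyshev polynomials $T_m$ is a known technique (Kahn et al., 1996; Sherstov, 2018).

**Lemma 8.** *For $M>0$ and real $a\ne0$ there is a polynomial $\psi_{a,M}$ of degree $O(1+\sqrt{M/|a|})$ that equals $1$ at $0$, vanishes at $a$, and maps $[0,M]$ into $[0,1]$.*

*Proof.* Let $m=\lceil2\sqrt{M/|a|}\rceil$. If $a>0$, put $M'=a/\sin^2(\pi/2m)\ge M$ and take $(1+T_m(1-2x/M'))/2$.

If $a<0$, put $U(x)=T_m(1-2x/M)-1$. Then $U(0)=0$, $|U|\le2$ on $[0,M]$, and $U(a)\ge2m^2|a|/M\ge2$. Take $1-U(x)^2/U(a)^2$. ∎

## 5 The lower bound

We first describe how an output permutation differs from the input block $A$.

**Routes.** For a pattern $H\subseteq[p]^2$, define a directed graph $\Gamma(A,H)$. Its vertices are the free rows (*sources*), the free columns (*sinks*), and the entries of $A$ (*inner vertices*). Each row and each column belongs to exactly one vertex. Each $(i,j)\in H$ gives an arc from the vertex of row $i$ to the vertex of column $j$.

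For $\pi\in S_p$, the graph $\Gamma(A,\pi)$ consists of loops, longer cycles, and $k$ paths from sources to sinks, which we call *routes*. The *length* of a route is its number of inner vertices. The number of arcs that are not loops is
$$Z=p-\sum_{i,j\le p}x_{ij}(\sigma)x_{ij}(\pi).$$

Fix a splitter from order $t$ to order $s$, and put $d=3t$. Adding $1-K_\sigma[\emptyset]$ times the uniform distribution to $K_\sigma$ preserves exactness and the degree bound. We may therefore assume that each $K_\sigma$ is a probability measure. From now on $\mathbb E_k$ also averages over $\pi\sim K_\sigma$.

**Lemma 9.** *Let $b,c\ge1$ be integers with $bc\le s$, and let $N$ count the routes of length less than $b$. There is a polynomial $Y$ of degree at most $d$ such that $Y(0)=\dots=Y(c-1)=0$ and*
$$Y(k)=\mathbb E_k(N)_c/(k)_c\in[0,1]\qquad\text{for integers }c\le k\le\kappa.$$

*Proof.* The indicator of a specified route of length $L$ is
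$$r_{i_0}\,r'_{j_{L+1}}\prod_{l=1}^Lx_{i_lj_l}(\sigma)\prod_{l=0}^Lx_{i_lj_{l+1}}(\pi).$$
The quantity $(N)_c$ is a sum of products of $c$ such indicators, with $L<b$, distinct sources and distinct sinks. Each product has degree at most $bc\le s$ in $\pi$ and at most $(b+1)c\le2s$ in $\sigma$. Averaging over $\pi$ leaves degree at most $t+2s\le d$ in $\sigma$.

Now substitute $r_i=\sum_{j>p}x_{ij}$ and $r'_j=\sum_{i>p}x_{ij}$. Every nonzero monomial has at least $c$ entries in each off-diagonal block. By Lemma 6, $\mathbb E_k(N)_c$ is represented by a polynomial divisible by $(k)_c^2$. Dividing once by $(k)_c$ gives $Y$. ∎

The zeros that remain after this division will show that short routes are rare at small defect. Long routes make $Z$ large, since
$$Z\ge(b+1)(k-N).\tag{5.1}$$

**Detecting long routes.** Let
$$g(z)=T_s\Big(\frac{p+s-2z}{p-s}\Big)\Big/\,T_s\Big(\frac{p+s}{p-s}\Big).$$
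Then $g(0)=1$ and $|g|\le1$ on $[0,p]$. The denominator equals $\cosh(2s\operatorname{artanh}\sqrt{s/p})$, so
$$|g(z)|\le1/\cosh(2\sqrt\gamma)\qquad(s\le z\le p).\tag{5.2}$$
The function $g(Z)$ has degree at most $s$ in each of $\sigma$ and $\pi$. Hence $G(k)=\mathbb E_kg(Z)$ is a polynomial of degree at most $t+s\le d$, with $|G|\le1$ on $\{0,\dots,\kappa\}$. Exactness gives $G(0)=1$.

**Theorem 10.** *Every splitter from order $t$ to order $s$ has $t=\Omega(\sqrt\kappa\min\{\gamma^{1/2},\gamma^{1/4}\})$.*

*Proof.* *Case $\gamma<36$.* If $d^2>\kappa/8$ we are done. Otherwise take $c=1$ and $b=s$ in Lemma 9. By Lemma 7(a), $Y(1)\le1/2$. So at defect one, $Z>s$ with probability at least $1/2$. Applying Lemma 7(a) to $G$ and using (5.2),
$$\frac{4d^2}\kappa\ge1-G(1)\ge\frac12\Big(1-\frac1{1+2\gamma}\Big)\ge\frac\gamma{73}.$$

*Case $\gamma\ge36$.* Take $c=\lfloor\sqrt\gamma/6\rfloor$ and $b=\lfloor s/c\rfloor$. Since $\sqrt\gamma<s$, we have $1\le c\le s$. Let $\epsilon$ be given by Lemma 7(c) for $\eta=10^{-3}$, and suppose that $d^2\le\epsilon\kappa c$. As $c\le d$, this implies $5c\le\kappa$.

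The interpolant of $Y$ at $0,\dots,c-1$ is zero, so $|Y|\le\eta^c$ on $[0,5c]$. Let $k\in\{4c,\dots,5c-1\}$. If $N\ge k/2$, then $(N)_c/(k)_c\ge4^{-c}$, so this event has probability at most $(4\eta)^c$. Outside it, (5.1) gives $Z\ge2c(b+1)>s$. Thus
$$|G(k)|\le(4\eta)^c+2e^{-12c}.$$

Interpolate $G$ at these $c$ integers. The absolute values of the Lagrange basis polynomials at $0$ sum to at most $(5c)^{c-1}2^{c-1}/(c-1)!\le28^c$. Lemma 7(c) gives
$$1=G(0)\le\eta^c+(112\eta)^c+2(28e^{-12})^c<1,$$
a contradiction. Hence $d^2>\epsilon\kappa c\ge\epsilon\kappa\sqrt\gamma/12$. ∎

## 6 An optimal splitter

The lower bound suggests joining sources to sinks by long routes. There is room for this only when the defect is small, so we treat that range first and then extend it. Throughout this section $p\ge100s$.

**Definition 11.** A *repair kernel of range $M$ and degree $d$* assigns a nonnegative measure $K_A$ on $S_p$, of mass at most one, to every partial permutation $A\subseteq[p]^2$ of defect at most $M$. We require that $K_A=\delta_A$ at defect zero. We also require, for $|H|\le s$, that $K_A[H]$ agree with a polynomial of degree at most $d$ in the entries of $A$.

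A repair kernel of range $\kappa$ gives a splitter from order $d$ to order $s$.

The *state* of $A$ at $H$ records, for each row and column of $H$, its partner in $A$ or the fact that it is free. The indicator of a state is a product of at most $2s$ factors $A_{ij}$, $r_i$, $r'_j$. The state determines $\Gamma(A,H)$ apart from its isolated vertices. To prove that a kernel has degree $O(s)$, it is therefore enough to show that, for each fixed $H$ and state, $K_A[H]$ is a polynomial in $k$ of degree $O(s)$.

### 6.1 Routes of prescribed lengths

Let $\mathbf L=(L_1,\dots,L_k)$ have sum $D\le p-k$. Take a template graph with $k$ routes of these lengths and $p-k-D$ loops. Label its sources, sinks and inner vertices by the free rows, free columns and entries of $A$, using three independent uniform bijections. The result is $\Gamma(A,\pi)$ for a random $\pi\in S_p$. Call its law $\mu_{A,\mathbf L}$.

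Fix $H$ with $|H|\le s$ and a state. If $\Gamma(A,H)$ contains a cycle other than a loop, then $\mu_{A,\mathbf L}[H]=0$ for every $\mathbf L$, including at $k=0$. We may ignore such states.

Otherwise, after deleting isolated vertices, $\Gamma(A,H)$ consists of $f$ loops and some paths. Let the paths contain $u$ sources, $v$ sinks and $a$ inner vertices in total, so that $a+f\le2s$. Call a path a *head* if it contains a source but no sink, a *tail* if it contains a sink but no source, *complete* if it contains both, and *interior* if it contains neither.

We count placements of these paths in the commutative real algebra with one generator $y_\xi$ for each path $\xi$ and relations $y_\xi^2=0$. The *weight* of $y_\xi$ is the number $a_\xi$ of inner vertices of $\xi$. For a set $B$ of paths, write $y^B=\prod_{\xi\in B}y_\xi$ and $a_B=\sum_{\xi\in B}a_\xi$. An element has *weight at least $w$* if all its monomials do. An element of weight greater than $2s$ is zero.

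Let $e(L)=\sum_Be_B(L)y^B$, where $e_B(L)$ counts the vertex-disjoint placements of the paths of $B$ on one route of length $L$. Each monomial of $e(L)$ involves at most one source and at most one sink. Summing over the embeddings of $\Gamma(A,H)$ into the template gives
$$\mu_{A,\mathbf L}[H]=\frac{(p-k-D)_f}{(k)_u(k)_v(p-k)_{a+f}}\;[y^{\rm all}]\prod_{i=1}^ke(L_i),\tag{6.1}$$
where $[y^{\rm all}]$ extracts the coefficient of the product of all generators.

The difficulty in (6.1) is the possible pole at $k=0$, which no weight equal to $1$ at $0$ can remove. The next lemma shows that long routes cancel it.

**Lemma 12.** *There are elements $\alpha,\beta$ with constant term $1$, involving only interior paths, such that if*
$$\bar e(L)=\alpha\beta^L\Big(1+\sum_{\xi\text{ head}}y_\xi\beta^{-a_\xi}\Big)\Big(1+\sum_{\xi\text{ tail}}y_\xi\beta^{-a_\xi}\Big),$$
*then $e(L)-\bar e(L)$ has weight at least $L$.*

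*Proof.* A set $B$ of interior paths has $(L-a_B+|B|)_{|B|}$ placements on a row of $L\ge a_B$ vertices. Let $F(L)$ be the sum of these polynomials in $L$, each multiplied by $y^B$. Considering the last vertex of the row gives
$$F(L)=F(L-1)+\sum_{\xi\text{ interior}}y_\xi F(L-a_\xi)$$
for large $L$, and hence identically in $L$.

The equation $\beta=1+\sum_{\xi\text{ interior}}y_\xi\beta^{1-a_\xi}$ determines the coefficients of $\beta$ by induction on $|B|$. The sequence $\beta^L$ satisfies the same recurrence as $F$. Put $\alpha=F(0)$. Then $F(L)-\alpha\beta^L$ satisfies the recurrence and vanishes at $L=0$. By induction on $|B|$, each of its coefficients is constant in $L$ and hence zero.

Now let $B$ be any set of paths with $a_B<L$. If $B$ contains a complete path, two heads or two tails, it has no placement. Otherwise its head and tail, if present, occupy the ends of the route, and $F$ counts the placements of the other paths on the remaining vertices. In both cases $e_B(L)=[y^B]\bar e(L)$. ∎

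Suppose $B$ contains $u_B$ sources and $v_B$ sinks. Expanding the product gives
$$[y^B]\,\bar e(0)^l\beta^D=(l)_{u_B}(l)_{v_B}R_B(l,D).\tag{6.2}$$
Here $R_B=0$ if $B$ contains a complete path. Otherwise $R_B$ is the coefficient of the interior paths of $B$ in $\alpha^l\beta^{D-a'}$, where $a'$ is the total weight of the heads and tails of $B$. By the binomial theorem, $R_B$ is a polynomial whose total degree is at most the number of interior paths in $B$.

Replacing $e$ by $\bar e$ in (6.1) therefore gives
$$\Pi(k,D)=\frac{(p-k-D)_f\,R_{\rm all}(k,D)}{(p-k)_{a+f}}.\tag{6.3}$$
The numerator has total degree at most $s$. For a state that occurs at defect zero, $\Pi(0,0)$ is $1$ if there are no paths and $0$ otherwise, so $\Pi(0,0)=\delta_A[H]$. The remaining denominator is cleared by
$$W_0(k)=(p-k)_{2s}/(p)_{2s},$$
which lies in $[0,1]$ for $0\le k\le p/2$.

**Proposition 13.** *There is a repair kernel of range $\lfloor p/(2s+2)\rfloor$ and degree $O(s)$.*

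*Proof.* Give every route length $2s+1$, which is possible in this range, and put $K_A=W_0(k)\mu_{A,\mathbf L}$. Lemma 12 gives $e(2s+1)=\bar e(2s+1)$. Hence $K_A[H]=W_0(k)\Pi(k,(2s+1)k)$, a polynomial of degree at most $3s$. ∎

### 6.2 Simulating long routes by shorter ones

When $\gamma>1$ we need a larger range, and so shorter routes. We reproduce (6.3) by a signed combination of shorter configurations, and then add a positive measure that dominates it.

**Proposition 14.** *If $\gamma>1$, there is a repair kernel of range $M=\Theta(\sqrt{ps})$ and degree $O(s)$.*

*Proof.* Put
$$c=\lceil\sqrt\gamma\rceil,\qquad b=\lceil2s/c\rceil,\qquad M=\lfloor p/(2b+2)\rfloor.$$
Then $c\le s$ and $2s\le bc\le3s$. Also $M=\Theta(\sqrt{ps})$ and $Mc\le pc^2/(4s)\le s^2$. In Steps 1–3 we assume $2c<k\le M$.

*Step 1: cancelling the effect of short routes.* Let $\mathbf j\in\mathbb Z_{\ge0}^{k-1}$ have sum $|\mathbf j|\le c$, and let $E$ be an integer in $[6s,p/2]$. Define
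$$\mathbf L(\mathbf j,E)=\big((j_1+1)b,\dots,(j_{k-1}+1)b,\;E+b-b|\mathbf j|\big).$$
The total length is $bk+E\le p-k$, and the last length exceeds $2s$.

Put $\theta_j=e((j+1)b)\beta^{-(j+1)b}$ for $j\ge0$, and $\theta_{-1}=0$. By Lemma 12, $\theta_c=\bar e(0)$ and $\theta_j-\theta_{j-1}$ has weight at least $jb$. Write $\theta_c$ as a telescoping sum and raise it to the power $k-1$. Terms of weight at least $(c+1)b>2s$ vanish, so
$$\bar e(0)^{k-1}=\sum_{|\mathbf j|\le c}\prod_i(\theta_{j_i}-\theta_{j_i-1})=\sum_{|\mathbf j|\le c}\lambda_{\mathbf j}\prod_i\theta_{j_i},$$
where
$$\lambda_{\mathbf j}=\sum_{l=0}^{c-|\mathbf j|}(-1)^l\binom{k-1}l=(-1)^{c-|\mathbf j|}\binom{k-2}{c-|\mathbf j|}.$$
For the lengths $\mathbf L(\mathbf j,E)$ we have $\prod_ie(L_i)=\bar e(0)\beta^{bk+E}\prod_i\theta_{j_i}$. Hence, by (6.1),
$$\sum_{\mathbf j}\lambda_{\mathbf j}\,\mu_{A,\mathbf L(\mathbf j,E)}[H]=\Pi(k,bk+E).$$

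*Step 2: extrapolating to $E=0$.* Apply Lemma 7(b) on the interval $[6s,\lfloor p/2\rfloor]$, which has length at least $p/4$. Since $s^2/p\le\sqrt\gamma\le c$, every polynomial $P$ of degree at most $s$ satisfies $|P(0)|\le e^{O(c)}\max_E|P(E)|$. By linear programming duality there are reals $\omega_E$ with $\sum_E|\omega_E|\le e^{O(c)}$ and $\sum_E\omega_EP(E)=P(0)$ for all such $P$. Define
$$\nu_A=\sum_{\mathbf j,E}\lambda_{\mathbf j}\omega_E\,\mu_{A,\mathbf L(\mathbf j,E)},\qquad\nu_A^+=\sum_{\mathbf j,E}|\lambda_{\mathbf j}\omega_E|\,\mu_{A,\mathbf L(\mathbf j,E)}.$$
Then $\nu_A[H]=\Pi(k,bk)$, and in particular $\nu_A$ has total mass one.

The measure $\nu_A+k^3\nu_A^+$ is nonnegative. We have $\sum_{\mathbf j}|\lambda_{\mathbf j}|\le\binom{k+c}c^2\le(2ek/c)^{2c}$ and $k/c>2$. So there is an absolute integer $C_1$ such that
$$(\nu_A+k^3\nu_A^+)[\emptyset]\le(k/c)^{C_1c}.\tag{6.4}$$

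*Step 3: the poles of $\nu^+$.* We claim that for each $H$ and state there is a polynomial $Q$ of degree $O(s)$ such that
$$\nu_A^+[H]=\frac{Q(k)}{(k)_{2c+1}^2\,(p-k)_{2s}}.\tag{6.5}$$

Group the vectors $\mathbf j$ by their sequence of nonzero entries. A sequence of length $r\le c$ arises from $\binom{k-1}r$ vectors, all giving the same measure. This count and $|\lambda_{\mathbf j}|$ are polynomials in $k$ of degree at most $c$.

For fixed sequence and $E$, the product in (6.1) is $X\,e(b)^{k-r-1}$, where $X$ is a product of $r+1$ factors $e(\cdot)$ and does not depend on $k$. Let $\Delta=e(b)-\bar e(b)$. It has weight at least $b$, so $\Delta^{c+1}=0$ and
$$X\,e(b)^{k-r-1}=\sum_{l=0}^c\binom{k-r-1}l\,X\Delta^l\,\bar e(b)^{k-z},\qquad z=r+1+l\le2c+1.$$

Each monomial of $X\Delta^l$ involves at most $z$ sources and at most $z$ sinks. The complementary set $B$ of paths thus has $u_B\ge u-z$ and $v_B\ge v-z$. By (6.2), its coefficient in $\bar e(b)^{k-z}$ is divisible by $(k-z)_{u_B}(k-z)_{v_B}$.

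Now $(k)_{2c+1}(k-z)_{u_B}$ is divisible by $(k)_{z+u_B}$, and hence by $(k)_u$. The same holds for $v$. So multiplication by $(k)_{2c+1}^2$ cancels the denominator $(k)_u(k)_v$ in (6.1). Each term is a product of boundedly many polynomials of degree $O(s)$, which proves (6.5).

*Step 4: the weight.* Let $m=\lceil\sqrt{M/c}\rceil$ and
$$\phi(x)=\frac{M\,(1-T_m(1-2x/M))}{2m^2x}.$$
This is a polynomial of degree $m-1$ with $\phi(0)=1$ and $0\le\phi(x)\le c/x$ on $(0,M]$. Put
$$W=W_0\;\phi^{C_1c}\prod_{i=1}^{2c}\psi_{i,M}^3.$$
By Lemma 8, its degree is $O(s+c+\sqrt{Mc})=O(s)$. Define
$$K_A=\begin{cases}\delta_A&k=0,\\0&1\le k\le2c,\\W(k)\,(\nu_A+k^3\nu_A^+)&2c<k\le M.\end{cases}$$
This measure is nonnegative, and it has mass at most one by (6.4). For $k>2c$,
$$K_A[H]=W(k)\Pi(k,bk)+\frac{k^3W(k)\,Q(k)}{(k)_{2c+1}^2(p-k)_{2s}}.$$

Since $k^3W(k)$ is divisible by $(k)_{2c+1}^3(p-k)_{2s}$, the second term is a polynomial vanishing at $0,\dots,2c$. The first term is a polynomial that vanishes at $1,\dots,2c$ and equals $\delta_A[H]$ at $0$. The formula therefore holds throughout the range, and it has degree $O(s)$. ∎

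### 6.3 Extending the range

Large defects are handled by first filling in some free rows at random.

**Proposition 15.** *A repair kernel of range $M$ and degree $d$, with $2d\le M\le\kappa$, yields one of range $\kappa$ and degree $O(d\sqrt{\kappa/M})$.*

*Proof.* Given $A$, adjoin $M$ dummy rows to its $k$ free rows and $M$ dummy columns to its $k$ free columns. Match the two sets uniformly at random. Add to $A$ the pairs in which neither member is a dummy, and call the result $A'$. Every free row of $A'$ was matched to a dummy column, so $A'$ has defect at most $M$. For a pattern $H'$ with at most $d$ entries,
$$\Pr(H'\subseteq A')=\sum_{B\subseteq H'}\frac1{(k+M)_{|B|}}\prod_{(i,j)\in H'\setminus B}A_{ij}\prod_{(i,j)\in B}r_ir'_j.$$

Let $V=\prod_{i=0}^{d-1}\psi_{i-M,\kappa}$. This polynomial is divisible by $(k+M)_d$, equals $1$ at $0$, and maps $[0,\kappa]$ into $[0,1]$. Its degree is $O(d\sqrt{\kappa/M})$, because $|i-M|\ge M/2$.

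Each marginal of $K_{A'}$ is a linear combination of the indicators $\mathbb 1\{H'\subseteq A'\}$ with $|H'|\le d$. Also $A'=A$ when $k=0$. Hence $V(k)\,\mathbb E K_{A'}$ is the required kernel. ∎

*Proof of Theorem 2.* Lemma 4 and Theorem 10 give the lower bound.

For the upper bound, let $C_2\ge100$ be a large absolute constant. If $p<C_2s$, then $t^*\le p=O(s)$ by Lemma 4. Otherwise use Proposition 13 when $\gamma\le1$ and Proposition 14 when $\gamma>1$. This gives a repair kernel of degree $d=O(s)$ and range
$$M=\Theta\big(\max\{p/s,\sqrt{ps}\}\big).$$
Since $M/s=\Omega(\sqrt{p/s})$, we have $M\ge2d$ once $C_2$ is large enough. If $\kappa\le M$ we are done. If not, Proposition 15 gives degree
$$O\big(s\sqrt{\kappa/M}\big)=O\big(\sqrt\kappa\min\{\gamma^{1/2},\gamma^{1/4}\}\big).\qquad∎$$

## 7 Example: splitting a clique of tracks

The adaptive tracker of HGJG divides a clique whenever little mass crosses between its two parts. Substituting into Theorem 2 shows which divisions can be made both linear and valid at a constant-factor cost in order.

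**Corollary 16.** *For $p=q=n/2$ and $1\le s<n/2$,*
$$t^*=\Theta\big(\min\{s^{3/2},\,s^{3/4}n^{1/4}\}\big).$$
*For general block sizes, $t^*=O(s)$ if and only if $\kappa=O(\max\{p/s,\sqrt{ps}\})$.*

Thus detaching a few tracks from a large clique costs a constant factor. Halving a clique with $n\ge s^3$ tracks costs a factor $\Theta(\sqrt s)$. By Lemma 3, lowering the splitting threshold to any positive value does not reduce this cost.

For large cliques the lower bound has an explicit constant. Fix $s$ and let $p=q\to\infty$. Then $t^*$ stays bounded, so $Y(1)\to0$ in the first case of Theorem 10. Equation (5.2) and Lemma 7(a) give
$$(2-o(1))\frac{s^3}p\le1-G(1)\le(2+o(1))\frac{(t^*+s)^2}p.$$
Hence $t^*\ge s^{3/2}-s$ for all sufficiently large $p$.

## 8 Conclusion

An exactly independent distribution can be split with no loss of order. Once nearby distributions must also produce valid marginals, a linear rule incurs the loss given by Theorem 2. The same mechanism explains both bounds: the output marginals must hide which free row is joined to which free column, and long routes hide this at the cost of disturbing other assignments.

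The lower bound concerns linear rules that do not amplify mass. It does not apply to nonlinear rules, such as Split followed by an exact projection onto the marginal polytope. We have not optimized the constants in the construction. It remains open whether, for equal blocks that are large compared with $s$, the optimal order is $(1+o(1))s^{3/2}$.
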